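\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{nosep,label=\upshape(\roman*)}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Err}{\mathcal E}
\newcommand{\cc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{The Optimal Oracle Complexity of Total Variation Regularized
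Convex Minimization via the Wills Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the problem $\min_{x\in\RR^n}f(x)+\omega(Ax)$, in which a convex
$L$-smooth function $f$ is accessed through a first-order oracle and the
regularizer $\omega\circ A$ is known. The accelerated rate $\mathcal O(k^{-2})$
is the usual benchmark for this problem. We prove that for one-dimensional total
variation the optimal error after $k$ oracle calls is $\Theta(LV^2/k^4)$, where
$V$ bounds the variation norm of a minimizer and $k$ is at most a constant
fraction of $n$. The optimal number of calls is thus of order
$\varepsilon^{-1/4}$. The bounds contain no logarithm, do not depend on the grid
size or the regularization weight, and the lower bound covers randomized methods.
For trend filtering with $r$-th differences the optimal rate is
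$\Theta(k^{-2r-2})$. The key ingredient is a center of gravity method in which
the Wills functional replaces the volume. This method is near-optimal in general:
if any method attains a rate $k^{-s}$ with $s\ge3$ over the unit ball of any norm,
then ours attains it up to a power of $\ln n$.
\end{abstract}

\section{Introduction}

Nesterov's accelerated method \cite{Nes83} and its proximal version \cite{BT09}
minimize the sum of a smooth convex function and a convex regularizer with error
$\mathcal O(k^{-2})$ after $k$ gradient evaluations. When the regularizer is
$\omega\circ A$, its proximal operator is usually computed by an inner loop, which
gives the inexact accelerated proximal gradient method (IAPG). Li and Wang
\cite{LW26} proved that for conic polyhedral $\omega$ the two loops together need
$\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ steps. They call this
near-optimal because smooth convex minimization requires
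$\Omega(\varepsilon^{-1/2})$ gradients \cite{Nes18}, and they apply the method to
the recovery of a one-dimensional signal by total variation (TV).

That lower bound concerns problems about which only the distance to a minimizer is
known. A regularizer is chosen because much more is known, namely that it is small
at the solution. In this paper we determine how many gradients are needed once
this information is taken into account. For one-dimensional TV the answer is
$\Theta(\varepsilon^{-1/4})$, the square root of the accelerated count.

Throughout, ``complexity'' means the number of calls to the oracle of $f$. Between
two calls, our method solves auxiliary problems that do not involve $f$.
Section~\ref{sec:impl} shows that polynomially many convex quadratic programs
suffice for our examples. We do not claim to reduce the number of calls to the
proximal operator of $\omega^\star$, which Li and Wang also count.

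\subsection{Problem formulation}

We consider
\begin{equation}\label{eq:P}
  \min_{x\in\RR^n}F(x):=f(x)+g(x),
\end{equation}
where the main example is $g=\omega\circ A$.

\begin{assumption}[the problem data]\label{ass:data}
The data $(f,g,X,L)$ satisfy the following.
\begin{enumerate}
\item $f:\RR^n\to\RR$ is convex and $\nabla f$ is $L$-Lipschitz in the Euclidean
norm. One oracle call at $y$ returns $f(y)$ and $\nabla f(y)$.
\item $g$ is a known proper, closed and convex function.
\item $X\subseteq\dom g$ is a known compact convex set with more than one point.
\end{enumerate}
\end{assumption}

\begin{definition}[minimax error]\label{def:minimax}
For fixed $L$, let $\Err_k(g,X)$ be the infimum, over all randomized methods that
make at most $k$ oracle calls and output $\hat x$, of
$\sup_f\EE[F(\hat x)-\min F]$. The supremum is over all $f$ in
Assumption~\ref{ass:data} for which $F$ has a global minimizer in $X$. Queries and
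output may lie anywhere in $\RR^n$.
\end{definition}

\subsection{Motivations}

Let $(Dx)_t=x_{t+1}-x_t$, and for $1\le r<n$ let $D^r\in\RR^{(n-r)\times n}$ be the
matrix of $r$-th differences. The conic polyhedral regularizer
$g(x)=\eta\|D^rx\|_1$ is TV for $r=1$ and the trend filtering penalty \cite{Tib14}
for $r\ge2$. Let $P_r$ be the orthogonal projector onto the vectors that are
polynomials of degree less than $r$ in the index, and put
\begin{equation}\label{eq:Xr}
  X_r(V):=\{x\in\RR^n:\ \|P_rx\|\le V,\ \ n^{r-1/2}\|D^rx\|_1\le V\}.
\end{equation}
The scaling makes $V$ independent of the grid. If $x_i=n^{-1/2}u(i/n)$, then
$\|x\|$ approximates the $L^2$ norm of $u$, and $n^{r-1/2}\|D^rx\|_1$ approximates
the total variation of $u^{(r-1)}$.

For $r=1$ and a minimizer $\bar x\in X_1(V)$, the accelerated bound is of order
$L\|\bar x\|^2/k^2$ and ours is of order $LV^2/k^4$. Up to constants, ours is
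smaller as soon as $k$ exceeds $V/\|\bar x\|$. For a square wave with a few jumps,
such as the test signal in \cite{LW26}, this ratio stays bounded as the grid is
refined.

\subsection{Literature review}

Schmidt et al.\ \cite{SLB11} and Villa et al.\ \cite{VSBV13} found error schedules
under which IAPG keeps the rate $k^{-2}$. Li and Wang \cite{LW26}, Zhu et al.\
\cite{ZCZW23} and Condat et al.\ \cite{CSR26} give conditions under which this rate
holds, exactly or up to logarithms, when products with $A$ are counted too. None of
these guarantees is faster than $k^{-2}$ without strong convexity.

The closest work concerns a question of Guzm\'an \cite{Guz15} on feasible sets that
are smaller than the ball of the smoothness norm. Its nonsmooth case was solved in
\cite{BGMM26,MG26}. In the smooth case, Mart\'inez-Rubio et al.\ \cite{MBGM26} and
Loginov et al.\ \cite{Log26} obtain the rate $k^{-3}$, up to logarithms, over the
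$\ell_1$ ball, and Ouyang \cite{Ouy26} obtains $k^{-3}$ for quadratics. In the Haar
basis, these results give $k^{-3}$ up to logarithms for TV balls in one and two
dimensions. The reduction in \cite{MBGM26} converts a bound of order $N^{1-\rho}$
on the total movement of a center of $N$ nested sets into the rate $k^{-1-2\rho}$.
A single move can be comparable to the diameter, so $\rho\le1$ and this route stops
at $k^{-3}$. We pass that barrier by bounding the \emph{number} of large moves,
whatever their lengths.

We use several known ideas. Our inner loop is a variant of Lan's accelerated level
method \cite{Lan15}, which builds on \cite{LNN95}. The center of gravity method is
due to Levin \cite{Lev65} and Newman \cite{New65}, and its implementation by
sampling to Bertsimas and Vempala \cite{BV04}. Intrinsic volumes serve as potentials
in contextual search \cite{PS18}, and Gollapudi et al.\ \cite{Gol21} cut through
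centroids of parallel bodies. Mourtada \cite{Mou23} studies the Wills functional as
a measure of complexity in coding. Our hard instances are smoothed maxima, as in
Guzm\'an and Nemirovski \cite{GN15}. Section~\ref{ssec:norms} adapts the
$\ell$-position argument of Banach space theory \cite[Chapter 3]{Pis89}.

\subsection{Our contributions}

\begin{enumerate}
\item We find the exact order of the minimax error for TV and trend filtering
(Theorem~\ref{thm:main}). For every $\eta\ge0$ and $1\le k\le n/(64r(r+1))$,
\[
  \Err_k\bigl(\eta\|D^r\cdot\|_1,\,X_r(V)\bigr)\asymp\frac{LV^2}{k^{2r+2}},
\]
with constants that depend only on $r$.
\item We give a method for arbitrary $(g,X)$ whose complexity is controlled by the
Wills functional of $X$, with no explicit dependence on the dimension
(Theorem~\ref{thm:total}).
\item We prove that, on the unit ball of every norm, this method matches every
attainable rate $k^{-s}$ with $s\ge3$ up to logarithms (Theorem~\ref{thm:norms}).
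\end{enumerate}

\noindent\textbf{Outline.}
Section~\ref{sec:prelim} introduces the Wills center and proves its cutting
property. Section~\ref{sec:inner} analyzes the inner loop, and
Section~\ref{sec:total} derives the total oracle complexity.
Section~\ref{sec:impl} implements the center by sampling.
Section~\ref{sec:lower} gives a general lower bound.
Section~\ref{sec:examples} shows that the two bounds meet.

\section{Preliminaries}\label{sec:prelim}

This section collects the facts we cite and proves Lemma~\ref{lem:cut}, on which all
our upper bounds rest.

\subsection{Notations and definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for the projection onto a
closed convex set $K$, and $\dist(y|K)=\|y-\Pi_Ky\|$. The vector of ones is $\one$,
and $\avg(y)$ is the mean of the entries of $y$. The letter $Z$ denotes a standard
Gaussian vector, and $w(K)=\EE\max_{x\in K}\langle Z,x\rangle$ is the Gaussian width.
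The constant $C$ is universal, and $C_r$, $C_p$ and so on depend only on their
subscripts. They may change from line to line. Under Assumption~\ref{ass:data} we
put $F_X=\min_XF$ and $l_y(z)=f(y)+\langle\nabla f(y),z-y\rangle$, so that
\begin{equation}\label{eq:smooth}
  l_y(z)\le f(z)\le l_y(z)+\tfrac L2\|z-y\|^2.
\end{equation}

\begin{definition}[Wills functional and Wills center]\label{def:wills}
Let $K\subset\RR^n$ be nonempty, compact and convex, and let $\sigma>0$. Put
\[
  \rho_K(y)=(2\pi\sigma^2)^{-n/2}\exp\Bigl(-\frac{\dist^2(y|K)}{2\sigma^2}\Bigr),
  \qquad W_\sigma(K)=\int_{\RR^n}\rho_K,\qquad H_\sigma(K)=\ln W_\sigma(K).
\]
Let $\pi_K$ be the log-concave probability density $\rho_K/W_\sigma(K)$. The
\emph{Wills center} $\cc_\sigma(K)$ is the mean of $\pi_K$.
\end{definition}

It is immediate that $H_\sigma$ vanishes on singletons, increases under inclusion,
is invariant under isometries, and is additive over Cartesian products. In
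particular $H_\sigma\ge0$. A segment of length $d$ has
$W_\sigma=1+d/(\sigma\sqrt{2\pi})$.

\begin{fact}[Hadwiger \cite{Had75}, McMullen \cite{McM91}; see also
\cite{Mou23}]\label{fact:mcm}
$W_\sigma(K)$ is the sum of the intrinsic volumes of $K/(\sigma\sqrt{2\pi})$, and
$H_\sigma(K)\le w(K)/\sigma$.
\end{fact}

\begin{fact}[Gr\"unbaum's inequality {\cite[Lemma 5.12]{LV07}}]\label{fact:grun}
A log-concave probability density gives mass at least $1/e$ to every halfspace that
contains its mean.
\end{fact}

\begin{fact}[Pisier's $K$-convexity bound {\cite[Chapters 2--3]{Pis89}}]
\label{fact:pisier}
Let $X$ be the unit ball of a norm $\|\cdot\|_X$ on $\RR^n$, $n\ge2$, and let
$x:\RR^n\to X$ be measurable. The matrix $M=\EE[x(Z)Z^\top]$ satisfies
$\EE\|MZ\|_X\le C\ln n$.
\end{fact}

\subsection{Cutting at the Wills center}

\begin{lemma}[moments of $\pi_K$]\label{lem:moments}
If $Y$ has density $\pi_K$, then $\cc_\sigma(K)=\EE\,\Pi_KY\in K$ and
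$\EE\dist^2(Y|K)\le n\sigma^2$.
\end{lemma}

\begin{proof}
We have $\nabla\rho_K(y)=-\sigma^{-2}(y-\Pi_Ky)\rho_K(y)$, and $\rho_K$ has Gaussian
tails. The identity $\int\nabla\rho_K=0$ gives $\EE Y=\EE\,\Pi_KY$. For $x\in K$, the
identity $\int\operatorname{div}((y-x)\rho_K)=0$ gives
$n\sigma^2=\EE\langle Y-x,Y-\Pi_KY\rangle\ge\EE\|Y-\Pi_KY\|^2$.
\end{proof}

The next lemma says that a cut which leaves the center well behind removes a fixed
fraction of $W_\sigma$. No factor of the dimension appears.

\begin{lemma}[deep cuts contract the Wills functional]\label{lem:cut}
Let $K'\subseteq K$ be nonempty compact convex sets with
$\dist(\cc_\sigma(K)|K')\ge2\sigma$. Then $W_\sigma(K')\le\frac34W_\sigma(K)$.
\end{lemma}

\begin{proof}
Write $\cc=\cc_\sigma(K)$, and let $u$ be the unit vector in the direction of
$\cc-\Pi_{K'}\cc$. Then $\langle u,x-\cc\rangle\le-2\sigma$ for all $x\in K'$. Let
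$\Omega=\{y:\langle u,y-\cc\rangle\ge0\}$. For $y\in\Omega$ and $x=\Pi_{K'}y$ we
have $\langle u,y-x\rangle\ge2\sigma$, and so
\[
  \dist^2(y-2\sigma u|K')\le\|y-x\|^2-4\sigma\langle u,y-x\rangle+4\sigma^2
  \le\dist^2(y|K')-4\sigma^2.
\]
Thus $\rho_{K'}(y)\le e^{-2}\rho_{K'}(y-2\sigma u)$ on $\Omega$. It follows that
\[
  W_\sigma(K')=\int_\Omega\rho_{K'}+\int_{\Omega^c}\rho_{K'}
  \underset{(1)}\le e^{-2}W_\sigma(K')+\int_{\Omega^c}\rho_K
  \underset{(2)}\le e^{-2}W_\sigma(K')+(1-e^{-1})W_\sigma(K).
\]
Step (1) uses the pointwise bound and $\rho_{K'}\le\rho_K$. Step (2) is
Fact~\ref{fact:grun}. Finally, $(1-e^{-1})/(1-e^{-2})=e/(e+1)<3/4$.
\end{proof}

\section{Complexity of the inner loop}\label{sec:inner}

The inner loop reduces a known bound $\Delta$ on the optimality gap to $2\Delta/3$.
Each of its steps either lowers $F$ by a definite amount or makes a deep cut.

\begin{definition}[the inner loop]\label{def:inner}
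The input is $x\in X$, its value $F(x)$, and numbers $\Delta,\sigma>0$. Fix
\[
  \ell=F(x)-\tfrac23\Delta,\qquad
  \alpha=\min\Bigl\{1,\frac{\Delta}{27L\sigma^2}\Bigr\},
\]
and set $K=X$. While $F(x)>\ell+\Delta/3$, repeat the following.
\begin{enumerate}
\item Choose $\hat c\in K$ with $\|\hat c-\cc_\sigma(K)\|\le\sigma$.
\item Call the oracle at $y=(1-\alpha)x+\alpha\hat c$, and replace $K$ by
$\{z\in K:l_y(z)+g(z)\le\ell\}$.
\item If $K=\emptyset$, stop. Otherwise let $z=\Pi_K\hat c$.
\item If $\|z-\hat c\|\le3\sigma$, replace $x$ by $(1-\alpha)x+\alpha z$ and call
the oracle there (a \emph{serious step}). Otherwise keep $x$ (a \emph{null step}).
\end{enumerate}
The output is the last $x$.
\end{definition}

\begin{theorem}[guarantee of the inner loop]\label{thm:inner}
Under Assumption~\ref{ass:data}, the following hold.
\begin{enumerate}
\item $F(x)$ never increases, and the loop makes at most
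\begin{equation}\label{eq:phase}
  7+4H_\sigma(X)+108\,L\sigma^2/\Delta
\end{equation}
oracle calls.
\item If the input satisfies $F(x)-F_X\le\Delta$, then the output satisfies
$F(x)-F_X\le2\Delta/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a serious step from $x$ to $x^+$. Since $x^+-y=\alpha(z-\hat c)$,
\begin{align*}
  F(x^+)&\le l_y(x^+)+g(x^+)+\tfrac92L\alpha^2\sigma^2\\
  &\underset{(1)}\le(1-\alpha)F(x)+\alpha\ell+\tfrac92L\alpha^2\sigma^2
  \underset{(2)}\le F(x)-\tfrac13\alpha\Delta+\tfrac16\alpha\Delta.
\end{align*}
The first line is \eqref{eq:smooth}. Step (1) uses the convexity of $l_y+g$, the
bound $l_y(x)\le f(x)$, and $z\in K$. Step (2) uses $F(x)>\ell+\Delta/3$ and the
choice of $\alpha$. So a serious step lowers $F$ by at least $\alpha\Delta/6$. The
loop ends once $F$ has dropped by $\Delta/3$. Hence there are at most
$1+2/\alpha\le3+54L\sigma^2/\Delta$ serious steps, each with two calls.

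At a null step, the new set is at distance more than $2\sigma$ from the Wills center
of the old one. By Lemma~\ref{lem:cut}, $W_\sigma(K)$ is multiplied by at most $3/4$.
This quantity starts at $W_\sigma(X)$, never increases, and is at least $1$ while
$K\ne\emptyset$. Hence there are at most $H_\sigma(X)/\ln(4/3)\le4H_\sigma(X)$ null
steps, each with one call. One more call may empty $K$. This proves (i).

For (ii), let $x^{\rm in}$ be the input. If the loop ends with
$F(x)\le\ell+\Delta/3=F(x^{\rm in})-\Delta/3$, we are done. Otherwise $K$ has become
empty. Since $l_y\le f$, no point of $X$ with $F\le\ell$ is ever removed. Therefore
$F_X>\ell$, and $F(x)-F_X<F(x^{\rm in})-\ell=2\Delta/3$.
\end{proof}

\section{Total oracle complexity of the algorithm}\label{sec:total}

The outer loop calls the inner loop with geometrically decreasing gaps.

\begin{definition}[the Wills level method]\label{def:outer}
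Pick $y\in X$, let $x_0$ minimize $l_y+g$ over $X$, and evaluate $F(x_0)$. Put
$\Delta_j=(2/3)^j\frac L2(\diam X)^2$. For $j=0,1,\dots$, let $x_{j+1}$ be the output
of the inner loop with input $(x_j,\Delta_j,\sigma_j)$. Unless another choice is
stated, $\sigma_j$ minimizes \eqref{eq:phase} for $\Delta=\Delta_j$, and
$\hat c=\cc_{\sigma_j}(K)$. The method is then deterministic.
\end{definition}

\begin{theorem}[total oracle complexity]\label{thm:total}
Under Assumption~\ref{ass:data}, the following hold.
\begin{enumerate}
\item The method finds $x\in X$ with $F(x)-F_X\le\varepsilon$ within
\[
  2+\sum_{j:\,\Delta_j>\varepsilon}\ \min_{\sigma>0}
  \Bigl\{7+4H_\sigma(X)+\frac{108L\sigma^2}{\Delta_j}\Bigr\}
\]
oracle calls.
\item Suppose that $0<p\le1$ and $H_\sigma(X)\le(\Lambda/\sigma)^p$ for all
$\sigma>0$. Then after $k\ge1$ calls the current point satisfies
\begin{equation}\label{eq:rate}
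  F(x)-F_X\le C_p\,\frac{L\Lambda^2}{k^{1+2/p}}.
\end{equation}
This also holds with the explicit choice
$\sigma_j=(\Lambda^p\Delta_j/L)^{1/(p+2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:smooth}, $F(x_0)\le\min_X(l_y+g)+\frac L2(\diam X)^2\le F_X+\Delta_0$.
Theorem~\ref{thm:inner} then gives $F(x_j)-F_X\le\Delta_j$ for all $j$, and (i)
follows.

For (ii), note that $X$ contains a segment of length $\diam X$, and
$H_\Lambda(X)\le1$. Hence $\diam X\le(e-1)\sqrt{2\pi}\Lambda\le5\Lambda$, and
$\Delta_0\le13L\Lambda^2$. Put $Q_j=(L\Lambda^2/\Delta_j)^{p/(p+2)}$. Then
$Q_j\ge13^{-1/3}>1/3$. The explicit $\sigma_j$ makes both $(\Lambda/\sigma_j)^p$ and
$L\sigma_j^2/\Delta_j$ equal to $Q_j$. So with either choice of $\sigma_j$, the
$j$-th inner loop makes at most $7+112Q_j\le133Q_j$ calls.

The numbers $Q_j$ increase geometrically. If the $k$-th call occurs in the $j$-th
inner loop, or in the initialization with $j=0$, then $k\le C_pQ_j$. The gap of the
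current point is at most $\Delta_j=L\Lambda^2Q_j^{-1-2/p}$, which gives
\eqref{eq:rate}.
\end{proof}

\begin{remark}
By Fact~\ref{fact:mcm}, one can always take $p=1$ and $\Lambda=w(X)$. This gives the
rate $CLw(X)^2/k^3$, which is $CL\ln n/k^3$ on the unit $\ell_1$ ball. Rates faster
than $k^{-3}$ come from $p<1$. A closed convex constraint $x\in\mathcal C$ can be
added at no cost in these bounds, because
$H_\sigma(X\cap\mathcal C)\le H_\sigma(X)$.
\end{remark}

\section{Algorithm implementation}\label{sec:impl}

We now show that the center can be approximated with projections onto $K$ alone.

\begin{fact}[Langevin sampling {\cite[Corollary 7]{DMM19}}]\label{fact:lang}
Let $\pi\propto e^{-\varphi}$ be a probability density on $\RR^n$, where $\varphi$ is
convex with $L_\varphi$-Lipschitz gradient. Let $\kappa\in(0,1]$ and
$h=\kappa/(2nL_\varphi)$. From a fixed $Y_0$, iterate
$Y_{t+1}=Y_t-h\nabla\varphi(Y_t)+\sqrt{2h}\,Z_t$ with independent standard Gaussian
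$Z_t$. If $T\ge\EE_{Y\sim\pi}\|Y-Y_0\|^2/(h\kappa)$ and $\tau$ is uniform on
$\{1,\dots,T\}$, then the law of $Y_\tau$ has relative entropy at most $\kappa$ with
respect to $\pi$.
\end{fact}

\begin{proposition}[a sampled center suffices]\label{prop:impl}
Let $d=\diam X$. Step (i) of Definition~\ref{def:inner} can be replaced by a
randomized procedure that uses $\mathcal O(n^2(1+d/\sigma)^8)$ projections onto $K$.
The inner loop then ends almost surely, Theorem~\ref{thm:inner}(ii) holds surely,
and the expected number of oracle calls is at most twice \eqref{eq:phase}.
\end{proposition}

\begin{proof}
If $d\le\sigma$, any point of $K$ will do. Otherwise apply Fact~\ref{fact:lang} with
$\varphi=\dist^2(\cdot|K)/(2\sigma^2)$, $L_\varphi=\sigma^{-2}$,
$\kappa=\sigma^2/(2d^2)$ and $Y_0\in K$. Each gradient of $\varphi$ costs one
projection. By Lemma~\ref{lem:moments}, $\EE\|Y-Y_0\|^2\le2d^2+2n\sigma^2$, so
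$T=\mathcal O(n^2(d/\sigma)^6)$ suffices.

By Pinsker's inequality, the law of $Y_\tau$ is within $\sigma/(2d)$ of $\pi_K$ in
total variation. Lemma~\ref{lem:moments} then gives
$\|\EE\,\Pi_KY_\tau-\cc_\sigma(K)\|\le\sigma/2$. Let $\hat c\in K$ be the average of
$\lceil8d^2/\sigma^2\rceil$ independent copies of $\Pi_KY_\tau$. Then
$\EE\|\hat c-\EE\hat c\|^2\le\sigma^2/8$. So, conditionally on the past,
$\|\hat c-\cc_\sigma(K)\|\le\sigma$ with probability at least $1/2$. Call such an
iteration accurate.

In the proof of Theorem~\ref{thm:inner}, accuracy was used only to count null steps.
If $n_s$ denotes the bound on serious steps, there are thus at most
$4H_\sigma(X)+n_s+1$ accurate iterations. The expected number of all iterations is
at most twice this, and at most $n_s$ of them make a second call.
\end{proof}

\begin{remark}
For $g=\eta\|D^r\cdot\|_1$ and $X=X_r(V)$, one may replace the condition
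$\|P_rx\|\le V$ by bounds $V$ on the $r$ coordinates of $P_rx$ in an orthonormal
basis. The resulting polytope lies between $X_r(V)$ and $X_r(\sqrt rV)$. Each
projection onto $K$ is then a convex quadratic program, and the emptiness test is a
linear program. With the explicit $\sigma_j$, their number and size are polynomial
in $n$ and $LV^2/\varepsilon$.
\end{remark}

\section{A lower bound for randomized methods}\label{sec:lower}

This section builds a random family of smooth functions for which one query
discloses at most two hidden coordinates on average.

Let $k\ge1$, $N=32(k+1)$, $\gamma>0$ and $\delta=\gamma/N$. Let
$U\in\RR^{N\times n}$ have orthonormal rows $u_1,\dots,u_N$. Let
$\theta\in\RR^N$ have independent exponential entries of mean $1$. Define
\[
  \psi(y)=\max_{q\ge0,\ \langle q,\one\rangle=1}
  \Bigl\{\langle q,y\rangle-\frac\delta2\|q\|^2\Bigr\},\qquad
  h_\theta(x)=L\delta\bigl[\psi(Ux-\gamma\theta)-\avg(Ux)\bigr].
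\]

\begin{lemma}[the hard family]\label{lem:hard}
The following hold.
\begin{enumerate}
\item $h_\theta$ is convex, its gradient is $L$-Lipschitz, and it is minimized at
every $x$ with $Ux-\gamma\theta\in\RR\one$.
\item For every method that makes at most $k$ oracle calls to $h_\theta$, its output
satisfies $h_\theta(\hat x)-\min h_\theta\ge L\gamma^2/(5N)$ with probability at
least $3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi$ is the conjugate of a $\delta$-strongly convex function, so its
gradient is $\delta^{-1}$-Lipschitz. Taking $q=\one/N$ gives
$\psi(y)-\avg(y)\ge-\delta/(2N)$, with equality on $\RR\one$. This proves (i). Taking
for $q$ a vertex gives, with $y=Ux-\gamma\theta$ and $y_{\max}=\max_iy_i$,
\begin{equation}\label{eq:gap}
  h_\theta(x)-\min h_\theta\ge L\delta\bigl[y_{\max}-\avg(y)-\delta/2\bigr].
\end{equation}
The maximizer in $\psi(y)$ has the form $q_i=\max(y_i-\lambda,0)/\delta$, and
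$q_i\le1$ forces $\lambda\ge y_{\max}-\delta$. Hence $\psi(y)$ and $\nabla\psi(y)$
are determined by the entries with $y_i>y_{\max}-\delta$.

For (ii), fix the internal randomness of the method and treat its output as query
number $k+1$. We give more informative answers than the oracle does, and maintain
the following invariant. The values $\theta_i$ for $i$ in a set $S$ have been
disclosed. For $i\notin S$ there are known numbers $\beta_i$ such that, conditionally
on all answers so far, the variables $\theta_i-\beta_i$ are independent exponentials
of mean $1$. Initially $S=\emptyset$ and $\beta_i=0$.

Given a query $x$, put $\xi_i=((Ux)_i-y_{\max})/\gamma$, so that
$y_{\max}-y_i=\gamma(\theta_i-\xi_i)$. We answer in two stages.

First, disclose $y_{\max}$ and the least index attaining it, and add that index to
$S$. About the remaining $i\notin S$, this says only that $\theta_i\ge\xi_i$, since
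ties involving them have probability zero. The exponential law is memoryless, so the
invariant holds with $\beta_i$ replaced by $\max(\beta_i,\xi_i)$.

Second, disclose every $\theta_i$ with $\theta_i<\xi_i+1/N$, and add these indices to
$S$. Each $i\notin S$ is added with conditional probability at most $1/N$. For the
others, the invariant holds with $\beta_i$ replaced by $\max(\beta_i,\xi_i+1/N)$. All
entries with $y_i>y_{\max}-\delta$ are now known, so the answer of the true oracle is
determined.

After $k+1$ queries, $\EE|S|\le2(k+1)=N/16$. Hence $|S|\le N/2$ with probability at
least $7/8$. At the last query $\beta_i\ge\xi_i$ for $i\notin S$, and therefore
\[
  y_{\max}-\avg(y)\ge\frac\gamma N\sum_{i\notin S}(\theta_i-\beta_i).
\]
When $|S|\le N/2$, the sum has at least $N/2\ge32$ terms. By Chebyshev's inequality
it is at least $N/4$ with conditional probability at least $7/8$. So with probability
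at least $3/4$, the right side of \eqref{eq:gap} is at least
$L\delta(\gamma/4-\delta/2)\ge L\gamma^2/(5N)$.
\end{proof}

To apply this to \eqref{eq:P}, we place the minimizer on a cone where $g$ is linear.

\begin{proposition}[lower bound]\label{prop:lower}
Let $a\in\RR^n$ satisfy $g\ge\langle a,\cdot\rangle$. Suppose that, with probability
at least $1/2$ over $\theta$, there is $x_\theta\in X$ with
$Ux_\theta-\gamma\theta\in\RR\one$ and $g(x_\theta)=\langle a,x_\theta\rangle$. Then
$\Err_k(g,X)\ge L\gamma^2/(20N)$.
\end{proposition}

\begin{proof}
Take $f=h_\theta-\langle a,\cdot\rangle$, whose oracle is equivalent to that of
$h_\theta$. Then $F\ge h_\theta$. When $x_\theta$ exists, $F(x_\theta)=\min h_\theta$,
so $x_\theta$ is a global minimizer of $F$ and
$F(\hat x)-\min F\ge h_\theta(\hat x)-\min h_\theta$. This event and the event in
Lemma~\ref{lem:hard}(ii) occur together with probability at least $1/4$. Averaging
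over $\theta$ gives the claim.
\end{proof}

\section{Examples where the method is optimal}\label{sec:examples}

We first prove our main result, on TV and trend filtering. We then treat images and
general norms.

\subsection{Total variation and trend filtering}

For $1\le t\le n-r$, define $\tau_t\in\RR^n$ by $(\tau_t)_i=\binom{i-t-1}{r-1}$ for
$i>t$ and $(\tau_t)_i=0$ for $i\le t$. Pascal's rule shows that $D^r\tau_t$ is the
$t$-th coordinate vector. In this subsection, ``polynomial'' means of degree less
than $r$.

\begin{lemma}[Wills functional of the variation ball]\label{lem:tvball}
Let $p=2/(2r+1)$. Then $H_\sigma(X_r(V))\le C_r(V/\sigma)^p$ for all $\sigma>0$.
\end{lemma}

\begin{proof}
We use a discrete form of Alpert's multiwavelet basis \cite{Alp93}. Split
$\{1,\dots,n\}$ recursively into halves, as equal as possible, down to singletons.
Level $j\ge0$ has at most $2^j$ intervals, and those with at least two points have at
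most $2n/2^j$ points. For an interval $I$ with $|I|>r$, let $\mathcal Q_I$ be the
space of vectors supported on $I$ that are polynomial on each half of $I$ and
orthogonal to the polynomials on $I$. Then $\dim\mathcal Q_I\le r$, and $\RR^n$ is the
orthogonal sum of these spaces and the range of $P_r$. Choose an orthonormal basis of
each summand.

On $I$, the vector $x-\sum_t(D^rx)_t\tau_t$ is a polynomial, where $t$ ranges over
the indices with $\{t,\dots,t+r\}\subseteq I$. Also $0\le\tau_t\le|I|^{r-1}$ on $I$.
So the component of $x$ in $\mathcal Q_I$ has norm at most
$|I|^{r-1/2}\sum_t|(D^rx)_t|$.

Group the coefficients by level, and put those of $P_rx$ in group $0$. Group $j$ has
at most $2r2^j$ coefficients. For $x\in X_r(V)$, their $\ell_1$ norm is at most
$C_rV2^{-j(r-1/2)}$. Thus $X_r(V)$ lies in a product of $\ell_1$ balls, and
$H_\sigma(X_r(V))$ is at most the sum of the values of $H_\sigma$ on the factors.

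Put $T=(V/\sigma)^p$, and recall that $1/p=r+1/2$. By Lemma~\ref{lem:l1}, for any
$\beta\in(0,1)$, group $j$ contributes at most
\[
  C_{r,\beta}\,(V/\sigma)^\beta\,2^{j(1-\beta/p)}
  =C_{r,\beta}\,T\,(2^j/T)^{1-\beta/p}.
\]
Use $\beta=p/2$ when $2^j\le T$, and $\beta=(1+p)/2$ when $2^j>T$. Since $p<1$, both
sums are geometric and are bounded by $C_rT$.
\end{proof}

\begin{theorem}[optimal rate for TV and trend filtering]\label{thm:main}
Let $1\le r<n$, $\eta\ge0$, $V>0$, and $g=\eta\|D^r\cdot\|_1$.
\begin{enumerate}
\item If $F$ has a minimizer in $X_r(V)$, then after $k\ge1$ oracle calls the Wills
level method on $X_r(V)$ satisfies
\[
  F(x)-\min F\le C_r\,LV^2/k^{2r+2}.
\]
\item If $k\ge1$ and $n\ge64r(r+1)k$, then
$\Err_k(g,X_r(V))\ge C_r^{-1}LV^2/k^{2r+2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) follows from Lemma~\ref{lem:tvball} and Theorem~\ref{thm:total}(ii), since
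$1+2/p=2r+2$.

For (ii), let $N=32(k+1)\le64k$ and $b=\lfloor n/(N(r+1))\rfloor$. Then $b\ge r$.
Take $N$ disjoint intervals $I_1,\dots,I_N$ of length $(r+1)b$, and let $t_i$ be the
point of $I_i$ in position $rb$. Let $v_i$ be the vector supported on $I_i$ that is
obtained from $\tau_{t_i}|_{I_i}$ by subtracting its best polynomial approximation on
$I_i$. By translation invariance, $d:=\|v_i\|$ does not depend on $i$.

We bound $d$ from below. Partition $I_i$ into $b$ progressions, each of $r+1$ points
with step $b$. The $l$-th progression ends at $t_i+l$, and $\tau_{t_i}$ vanishes at
its other points. The $r$-th difference along this progression annihilates
polynomials, so its value on $v_i$ is $\binom{l-1}{r-1}$. Its coefficients have
Euclidean norm at most $2^r$. By the Cauchy--Schwarz inequality and $b\ge r$,
\[
  d^2\ge4^{-r}\sum_{l=1}^b\binom{l-1}{r-1}^2\ge C_r^{-1}(n/N)^{2r-1}.
\]

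The vectors $u_i=v_i/d$ are orthonormal and orthogonal to all polynomials. We have
$\langle u_i,\tau_{t_i}\rangle=d$. For $j\ne i$ we have
$\langle u_j,\tau_{t_i}\rangle=0$, because $\tau_{t_i}$ is a polynomial on $I_j$.
Define
\[
  x_\theta=\frac\gamma d\sum_{i=1}^N\theta_i(\tau_{t_i}-P_r\tau_{t_i}).
\]
Then $Ux_\theta=\gamma\theta$, $P_rx_\theta=0$, and $D^rx_\theta\ge0$. So
$a=\eta(D^r)^\top\one$ satisfies $g\ge\langle a,\cdot\rangle$ with equality at
$x_\theta$. With probability at least $1/2$ we have $\sum_i\theta_i\le2N$, and then
\[
  n^{r-1/2}\|D^rx_\theta\|_1\le2N\gamma\,n^{r-1/2}/d\le C_r\gamma N^{r+1/2}.
\]
Choose $\gamma$ so that the right side equals $V$. Proposition~\ref{prop:lower} gives
$\Err_k\ge C_r^{-1}LV^2N^{-2r-2}$.
\end{proof}

\begin{remark}[$V$ need not be known]
Given $\varepsilon$, run the method to accuracy $\varepsilon$ on
$X_r(2^j\sqrt{\varepsilon/L})$ for $j=0,1,\dots$, and keep the best point. By
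\eqref{eq:rate}, run $j$ makes at most $C_r2^{j/(r+1)}$ calls. So the best point is
$\varepsilon$-optimal after $C_r(1+(LV^2/\varepsilon)^{1/(2r+2)})$ calls, for every
$V$ such that $X_r(V)$ contains a minimizer.
\end{remark}

\begin{remark}[auxiliary work independent of the grid]
Let $r=1$, let $\bar x\in X_1(V)$ be a minimizer, and suppose a bound
$G\ge\|\nabla f(\bar x)\|$ is known. Let $\bar x'$ be the average of $\bar x$ over
$M\le n$ consecutive blocks of length at most $2n/M$. Averaging keeps the mean and
does not increase TV, and $\|\bar x'-\bar x\|^2\le2V^2/M$. Hence $\bar x'\in X_1(V)$
and $F(\bar x')-F(\bar x)\le GV\sqrt{2/M}+LV^2/M$. So the method can be run on
blockwise constant vectors, with $M$ polynomial in $GV/\varepsilon$ and
$LV^2/\varepsilon$. The bounds on the number and size of the quadratic programs then
do not depend on $n$.
\end{remark}

\subsection{Total variation of images}

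Let $n=4^J$ with $J\ge1$, let $D_\square$ be the incidence matrix of the
$2^J\times2^J$ grid, and put
\[
  X_\square(V)=\{x:\ |\langle x,\one\rangle|\le\sqrt n\,V,\ \ \|D_\square x\|_1\le V\}.
\]
As noted in the introduction, the upper exponent below also follows from
\cite{MBGM26,Log26}. The lower bound shows that it cannot be improved.

\begin{theorem}[rate for images]\label{thm:2d}
For $\eta\ge0$ and $1\le k\le n/128$,
\[
  C^{-1}\frac{LV^2}{k^3}\le\Err_k\bigl(\eta\|D_\square\cdot\|_1,X_\square(V)\bigr)
  \le C\,\frac{LV^2\ln^3n}{k^3}.
\]
\end{theorem}

\begin{proof}
Each of the three Haar coefficients of a dyadic square of side $b$ is $1/b$ times a
signed sum of differences between pixels $b/2$ apart in a row or column. Each edge is
used at most $b/2$ times. So the coefficient is at most half the variation of $x$ in
the square. Summing over the $J$ levels, the Haar coefficients of
$x\in X_\square(V)$ have $\ell_1$ norm at most $(1+3J/2)V$. Hence
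$w(X_\square(V))\le CV\ln^{3/2}n$. Fact~\ref{fact:mcm} and
Theorem~\ref{thm:total}(ii) with $p=1$ give the upper bound.

For the lower bound, let $u_1,\dots,u_N$ be the coordinate vectors of $N\le n/2$
pairwise nonadjacent pixels. Put $\gamma=V/(8N)$, $x_\theta=\gamma\sum_i\theta_iu_i$
and $a=\eta D_\square^\top\operatorname{sign}(D_\square\sum_iu_i)$. Then
$\eta\|D_\square\cdot\|_1\ge\langle a,\cdot\rangle$ with equality at $x_\theta$. Also
$x_\theta\in X_\square(V)$ whenever $\sum_i\theta_i\le2N$. Now apply
Proposition~\ref{prop:lower}.
\end{proof}

\subsection{The method is near-optimal for every norm}\label{ssec:norms}

The last theorem shows that, from the cubic rate upward, the Wills functional
accounts for every attainable power-law rate.

\begin{theorem}[near-optimality for every norm]\label{thm:norms}
Let $X$ be the unit ball of a norm on $\RR^n$, $n\ge2$. Let $s\ge3$, and suppose that
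$\Err_k(0,X)\le B(k+1)^{-s}$ for all $k\ge0$. Then, for all $f$ and $g$ in
Assumption~\ref{ass:data}, the Wills level method satisfies after $k\ge1$ calls
\[
  F(x)-F_X\le C_s\,B\,(\ln n)^{2s}\,k^{-s}.
\]
The method does not use $s$ or $B$.
\end{theorem}

\begin{proof}
Put $p=2/(s-1)\le1$ and $\mathcal M=\{M\in\RR^{n\times n}:\EE\|MZ\|_X\le1\}$. This
set is compact, convex, and invariant under multiplication on the right by
orthogonal matrices.

\emph{Step 1: the singular values of every $M\in\mathcal M$ satisfy}
\begin{equation}\label{eq:sv}
  \mu_i\le\nu\,i^{-1/p},\qquad\nu:=C_s\sqrt{B/L}\,\ln n.
\end{equation}
Order them as $\mu_1\ge\dots\ge\mu_n$. Then $MZ$ has the law of
$\sum_i\mu_iZ_iu_i$ for an orthonormal basis $(u_i)$.

Let $x^\circ\in X$ have maximal Euclidean norm $R$. The two functions
$\frac L2\|x\pm x^\circ\|^2$ show that $LR^2/2\le\Err_0(0,X)\le B$. Also
$\sqrt{2/\pi}\,\mu_1\le\EE\|MZ\|\le R$. This proves \eqref{eq:sv} for $i<64$.

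Now let $N=32(k+1)\le n$ with $k\ge1$ and $\mu_N>0$. Let $\theta'$ be an independent
copy of $\theta$, and let $\epsilon_i$ be independent random signs. Then
\begin{align*}
  \EE\Bigl\|\sum_{i\le N}(\theta_i-1)u_i\Bigr\|_X
  &\le\EE\Bigl\|\sum_{i\le N}(\theta_i-\theta_i')u_i\Bigr\|_X
  \underset{(1)}\le(1+\ln N)\,\EE\Bigl\|\sum_{i\le N}\epsilon_iu_i\Bigr\|_X\\
  &\underset{(2)}\le\frac{1+\ln N}{\mu_N}\,
  \EE\Bigl\|\sum_{i\le n}\mu_i\epsilon_iu_i\Bigr\|_X
  \le\sqrt{\frac\pi2}\,\frac{1+\ln N}{\mu_N}.
\end{align*}
The first and last inequalities are Jensen's. Steps (1) and (2) use the contraction
principle \cite[Theorem 4.4]{LT91}, which says that $\EE\|\sum_ia_i\epsilon_iu_i\|_X$
is nondecreasing in each $|a_i|$. Step (1) also uses that $\theta_i-\theta_i'$ is
symmetric and that its modulus is exponential of mean $1$, so that
$\EE\max_i|\theta_i-\theta_i'|\le1+\ln N$.

Take $\gamma=\mu_N/(3(1+\ln N))$. By Markov's inequality,
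$x_\theta=\gamma\sum_{i\le N}(\theta_i-1)u_i$ lies in $X$ with probability at least
$1/2$. Proposition~\ref{prop:lower} with $a=0$ gives
$L\gamma^2/(20N)\le B(N/32)^{-s}$. This is \eqref{eq:sv} for $i=N$. The other indices
follow by monotonicity, after enlarging $C_s$.

\emph{Step 2: a change of variables.}
Fix $\sigma>0$, and let $M$ maximize $\det(I+M/\sigma)$ over $\mathcal M$. For any
matrix with singular values $\mu_i$, this determinant is at most
$\prod_i(1+\mu_i/\sigma)$. Equality holds for $(MM^\top)^{1/2}$, which also lies in
$\mathcal M$. So we may assume that $M$ is symmetric and positive semidefinite. Put
\[
  S=(\sigma I+M)^{-1},\qquad T=\sum_i\ln(1+\mu_i/\sigma).
\]
First-order optimality gives, for all $M'\in\mathcal M$,
\[
  \tr(SM')\le\tr(SM)=\sum_i\frac{\mu_i}{\sigma+\mu_i}\le T.
\]
Let $x(Z)$ be a measurable maximizer of $\langle Z,Sx\rangle$ over $X$. By
Fact~\ref{fact:pisier}, $\EE[x(Z)Z^\top]/(C\ln n)\in\mathcal M$. Hence
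\[
  w(SX)=\tr\bigl(S\,\EE[x(Z)Z^\top]\bigr)\le CT\ln n.
\]
Since $S^{-1}\succeq\sigma I$, we have $\dist(S^{-1}y|X)\ge\sigma\dist(y|SX)$.
Substituting $S^{-1}y$ for $y$ in Definition~\ref{def:wills} gives
$W_\sigma(X)\le\det(I+M/\sigma)\,W_1(SX)$. By Fact~\ref{fact:mcm},
\[
  H_\sigma(X)\le T+w(SX)\le CT\ln n.
\]

\emph{Step 3: conclusion.}
The inequality $\ln(1+t)\le t^p/p$ and \eqref{eq:sv} give
$T\le p^{-1}(\nu/\sigma)^p(1+\ln n)$. So $H_\sigma(X)\le(\Lambda/\sigma)^p$ for all
$\sigma>0$, with $\Lambda=C_s\nu(\ln n)^{2/p}$. Since $1+2/p=s$ and
$L\Lambda^2=C_sB(\ln n)^{2s}$, Theorem~\ref{thm:total}(ii) completes the proof.
\end{proof}

\section{Conclusions and future work}

For smooth convex minimization with a one-dimensional TV penalty, the optimal number
of gradient evaluations is of order $(LV^2/\varepsilon)^{1/4}$. With $r$-th
differences the exponent is $1/(2r+2)$. One method attains all these rates, and on
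the ball of any norm it attains, up to logarithms, every possible rate from $k^{-3}$
upward. We leave three questions open.
\begin{enumerate}
\item The auxiliary work is polynomial but large, and we make no claim of practical
speed. Can the rate $k^{-4}$ be reached at a cost per gradient comparable to that of
a TV proximal step?
\item Are any of the logarithms in Theorems~\ref{thm:2d} and~\ref{thm:norms}
necessary?
\item Which quantity replaces the Wills functional on bodies whose optimal rate lies
between $k^{-2}$ and $k^{-3}$?
\end{enumerate}

\appendix
\section{An intermediate result}

Estimates of the following kind are known; see \cite[Section 7.2]{Mou23}. We give a
short proof of the form used above.

\begin{lemma}[Wills functional of the $\ell_1$ ball]\label{lem:l1}
Let $K=\{x\in\RR^N:\|x\|_1\le R\}$ with $R>0$, and let $\beta\in(0,1)$. Then
$H_\sigma(K)\le C_\beta N^{1-\beta}(R/\sigma)^\beta$ for all $\sigma>0$.
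\end{lemma}

\begin{proof}
By scaling we may take $\sigma=1$. For $t>0$, let
$\phi(y)=\min_x\{\frac12(y-x)^2+t|x|\}$. This equals $y^2/2$ for $|y|\le t$ and
$t|y|-t^2/2$ otherwise. Hence $(2\pi)^{-1/2}\int e^{-\phi}\le1+e^{-t^2/2}/t$. For
$x\in K$,
\[
  \tfrac12\|y-x\|^2\ge\tfrac12\|y-x\|^2+t\|x\|_1-tR\ge\sum_i\phi(y_i)-tR.
\]
With $v=R/N$, integration gives
\[
  H_1(K)/N\le tv+\ln\bigl(1+e^{-t^2/2}/t\bigr).
\]
If $v\ge1$, take $t=1/v$ to get $1+\ln(1+v)\le C_\beta v^\beta$. If $v<1$, take
$t=\sqrt{2\ln(e/v)}$ to get $v\sqrt{2\ln(e/v)}+v/e\le C_\beta v^\beta$.
\end{proof}

\end{document}
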